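# An efficiency bound for the common coefficients in mixed effects extreme value index regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme value index regression with Gaussian random effects allows many population subgroups, or "areas," to share information about heavy tails. We determine how accurately the coefficients common to all areas can be estimated from $N$ observations. We assume a uniform Hall class with exponent $\beta$, bounded covariates, and finitely many values for the covariates that carry random effects. The effective number of areas and the average area size must outgrow $\exp\{C(\log\log N)^2\}$ for every $C$. Under a geometric rank condition, we obtain the local asymptotic minimax bound at regular points of the model, with its exact constant. It is attained by an explicit estimator that uses the single threshold $N^{1/(2\beta)}$ and has no asymptotic bias. With a random intercept of variance $\sigma^2$ and no random slopes, the optimal standard error is $N^{-1/2}\exp\{(1+o(1))(\log\log N)^2/(4\sigma^2)\}$, which is smaller by a power of $N$ than the best error for homogeneous data. If the rank condition fails and the average area size grows polynomially in $N$, every estimator loses a power of $N$.

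*Keywords: Extreme value index regression; Hall class; Local asymptotic minimax bound; Mixed effects model; Threshold selection*

## 1 Introduction

The assessment of rare events often rests on the extreme value index (EVI), which measures the heaviness of a tail. Its estimation is limited by bias, because the Pareto approximation holds only above a high threshold. Suppose that the EVI is $\gamma$ and that the relative approximation error at level $y$ is of order $y^{-\beta}$ (see Hall 1982). The best error from $N$ observations is then of order $N^{-\beta\gamma/(2\beta\gamma+1)}$ (see Hall and Welsh 1984). Finer bounds for one sample were given by Drees (2001) and by Beirlant, Bouquiaux, and Werker (2006).

Wang and Tsai (2009) made the log-EVI linear in covariates. Yang (2025) showed that the covariates of the exceedances then tend to become collinear, and proved asymptotic normality under a matrix normalization. For data from $J$ areas, Momoki and Yoshida (2023) proposed a mixed effects model (MEM). Some coefficients receive Gaussian random effects, while the others, denoted by $\theta_{\rm B}$, are common to all areas. Extending results such as those of Jiang, Wand, and Bhaskaran (2022), they obtained the rate $(Jn_0)^{-1/2}$ for $\theta_{\rm B}$, together with an asymptotic bias. Here $n_0$ is the average number of exceedances per area. Momoki and Yoshida (2026) allowed correlated random effects in a model without covariates. Liu and Wang (2025) eliminated unit-specific tail parameters by conditioning in a related binary panel model. None of these studies gives a lower bound for $\theta_{\rm B}$, and since $n_0$ is a tuning parameter, the rate $(Jn_0)^{-1/2}$ leaves the attainable accuracy open.

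This study finds that accuracy, including the constant. We work under a uniform Hall condition, a mild growth condition on the number and sizes of the areas, and a rank condition. The covariates are bounded, and those carrying random effects take finitely many values. This covers the nested error model, which has a random intercept only, as well as random slopes on categorical covariates. In the nested error model, the optimal standard error of every coefficient is

$$N^{-1/2}\exp\left\{(1+o(1))\frac{(\log\log N)^2}{4\sigma^2}\right\},$$

where $\sigma^2$ is the variance of the intercept. Heterogeneity therefore removes the polynomial loss of Hall and Welsh. The reason is that Gaussian random effects produce a few areas with very large EVI. In these areas, many observations lie where the Pareto approximation is essentially exact. With random slopes, several covariate values may have to be heavy-tailed in the same area, and our rank condition describes when this is possible.

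The lower bound changes the tails above a high level, as in Hall and Welsh (1984). It also transports the latent random effects, so that each area can absorb as much of a change in $\theta_{\rm B}$ as its own design permits while the model stays exactly Gaussian. An efficient estimator with negligible bias and a nearly parametric rate is familiar from the estimation of analytic functions (see Golubev, Levit, and Tsybakov 1996). Here it arises from the random effects.

Section 2 presents the model and the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the supplementary material that follows Section 5.

## 2 Model and method

### 2.1 Mixed effects model and within-area information

We observe $(Y_{ij},X_{ij})$ for $i=1,\dots,n_j$ and $j=1,\dots,J$, and put $N=\sum_jn_j$. The covariates $X_{ij}=(X_{{\rm A}ij},X_{{\rm B}ij})\in\mathbb R^{p_{\rm A}}\times\mathbb R^{p_{\rm B}}$ are i.i.d. with law $\pi$. A covariate value is written $x=(a,b)$. The random effects $U_1,\dots,U_J$ are unobserved, i.i.d. $N(0,\Sigma)$, and independent of the covariates. Given all of these, the responses $Y_{ij}>0$ are independent, with

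$$P(Y_{ij}>y\mid U_j=u,X_{ij}=x)=y^{-1/\gamma(u,x)}\mathcal L(y;u,x),\qquad \log\gamma(u,x)=(\theta_{\rm A}+u)^\top a+\theta_{\rm B}^\top b.$$

The unknown measurable function $\mathcal L(y;u,x)$ tends to $c_0(u,x)>0$ as $y\to\infty$. This is the model of Momoki and Yoshida (2023). We suppose that $X_{{\rm A}ij}$ takes the values $a_1,\dots,a_K$.

Write $x^{\otimes2}=xx^\top$. For a finite measure $\mu$ on the covariate space, partition $\Phi(\mu)=\int x^{\otimes2}d\mu$ into A and B blocks. Let $S(\mu)=\Phi_{\rm BB}-\Phi_{\rm AB}^\top\Phi_{\rm AA}^+\Phi_{\rm AB}$, where $+$ denotes the Moore–Penrose inverse. Equivalently,

$$h^\top S(\mu)h=\min_g\int(h^\top b-g^\top a)^2\,d\mu.\tag{1}$$

For a function $w\ge0$, we abbreviate $S(w\,d\pi)$ to $S(w)$. The information per observation above the threshold $e^t$ is defined as

$$I(t)=E\big[S(p_t(U_1,\cdot))\big],\qquad p_t(u,x)=c_0(u,x)e^{-t/\gamma(u,x)}.\tag{2}$$

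It has the form of the matrix $\Delta_{\rm B}^{-1}$ in Theorem 1 of Momoki and Yoshida (2023), with their limiting weight replaced by $p_t$.

### 2.2 One-step estimator

Fix one threshold $\omega=e^t$ for all areas. Draw independent uniform variables $\xi_{ij}$ on $[0,1]$ and put

$$Z_{ij}=\log(Y_{ij}/\omega)-\xi_{ij}.$$

This smoothing preserves exponential tails and spares us any assumption on densities. We call $(i,j)$ an exceedance if $Z_{ij}>0$.

Among the exceedances of area $j$, regress $X_{{\rm B}ij}$ on $X_{{\rm A}ij}$ by least squares, and let $r_{ij}$ be the residuals. With $\psi$ the digamma function and sums taken over exceedances, define

$$\hat I=\sum_{i,j}r_{ij}^{\otimes2},\qquad \tilde\theta=\hat I^{-1}\sum_{i,j}r_{ij}\{\log Z_{ij}-\psi(1)\}.$$

The pilot $\tilde\theta$ is a within-area version of least squares on log-log excesses (see Nicolau and Rodrigues 2024).

Let $\mathcal E_{jk}$ be the set of exceedances of area $j$ with $X_{{\rm A}ij}=a_k$. Let $m_{jk}$ be its size and $\bar r_{jk}$ its mean residual. Empty sets are omitted. For $i\in\mathcal E_{jk}$, put

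$$T_{jk}(\theta)=\sum_{l\in\mathcal E_{jk}}Z_{lj}e^{-\theta^\top X_{{\rm B}lj}},\qquad q_{ij}(\theta)=\frac{Z_{ij}e^{-\theta^\top X_{{\rm B}ij}}}{T_{jk}(\theta)}.$$

The estimating function and the estimator are

$$\Psi(\theta)=\sum_{j,k}m_{jk}\Big[\sum_{i\in\mathcal E_{jk}}(r_{ij}-\bar r_{jk})q_{ij}(\theta)+\bar r_{jk}\{\log T_{jk}(\theta)-\psi(m_{jk})\}\Big],\tag{3}$$

$$\hat\theta_{\rm B}=\tilde\theta+\hat I^{-1}\Psi(\tilde\theta).\tag{4}$$

We set $\hat\theta_{\rm B}=0$ if $\hat I$ is singular. Ratios such as $q_{ij}$ are a classical way to remove a scale effect (see Chamberlain 1985). For Pareto data, (3) has mean exactly zero at $\theta_{\rm B}$, however few exceedances an area has.

### 2.3 Threshold selection

We use

$$t_N=\frac{\log N}{2\beta},\qquad\text{that is,}\qquad\omega=N^{1/(2\beta)},$$

where $\beta$ is the exponent in (B2) below. This choice involves no other feature of the model. Remark 3 gives a choice that does not involve $\beta$.

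## 3 Asymptotic properties

### 3.1 Conditions

Limits are taken as $N\to\infty$, with $\pi$, $\beta>0$ and $D>1$ fixed. For a nonempty $\mathcal K\subset\{1,\dots,K\}$, let $H_{\mathcal K}$ be the convex hull of $\{a_k:k\in\mathcal K\}$. Let $\mathbb 1_{\mathcal K}(x)$ indicate that $a=a_k$ for some $k\in\mathcal K$. Define

$$S_{\mathcal K}=S(\mathbb 1_{\mathcal K}),\qquad d_{\mathcal K}=\min_{a\in H_{\mathcal K}}a^\top\Sigma a.$$

We use the following conditions.

- **(B1)** The vectors $a_1,\dots,a_K$ span $\mathbb R^{p_{\rm A}}$, and each has positive probability. The covariate $b$ ranges over a bounded set.
- **(B2)** The model belongs to the class $\mathcal P(\beta,D)$. That is, $|\theta_{\rm A}|,|\theta_{\rm B}|\le D$, the eigenvalues of $\Sigma$ and the values of $c_0$ lie in $[1/D,D]$, and
$$|\mathcal L(y;u,x)-c_0(u,x)|\le Dy^{-\beta}\qquad\text{for all }y\ge1,\ u,\ x.$$
- **(B3)** The number $M_N=\min\{N/J,\ N^2/\sum_jn_j^2\}$ satisfies $\log M_N/(\log\log N)^2\to\infty$.
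- **(B4)** The matrix $\sum_{\mathcal K:\,0\notin H_{\mathcal K}}S_{\mathcal K}$ is positive definite.

(B2) is a uniform version of condition (A1) of Momoki and Yoshida (2023), in which $c_0$ and the second-order exponent are also bounded away from zero. For equal area sizes $n$, we have $M_N=\min(n,J)$. If the model has a random intercept, no $H_{\mathcal K}$ contains $0$, and (B4) says only that $E[X_{ij}^{\otimes2}]$ is nonsingular.

We do not impose their conditions (A2)–(A6). In particular, their (A3) asks for many exceedances uniformly in $u$. In the nested error model this is impossible under (B2) for any $\omega>1$, since the exceedance probability tends to zero as $u\to-\infty$.

### 3.2 Asymptotic normality

**Theorem 1.** *Suppose that (B1)–(B4) hold, where the member of $\mathcal P(\beta,D)$ may change with $N$. Let $t\ge t_N$ and $\log t=O(\log\log N)$. Let $R_N$ be any square matrix with $R_N^\top R_N=NI(t)$. Then*

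$$R_N(\hat\theta_{\rm B}-\theta_{\rm B})\xrightarrow{D}N(0,{\rm Id})\qquad\text{and}\qquad\hat I^{1/2}(\hat\theta_{\rm B}-\theta_{\rm B})\xrightarrow{D}N(0,{\rm Id}).$$

*Remark 1.* The second limit gives Wald tests and confidence sets that are asymptotically valid uniformly over $\mathcal P(\beta,D)$. No bias has to be estimated or assumed to vanish.

### 3.3 Lower bound

We call a model $P_0$ *regular* if it satisfies three requirements:

- it belongs to $\mathcal P(\beta,D_0)$ for some $D_0<D$;
- $\mathcal L(y;u,x)$ is bounded away from zero over all $y\ge1$, $u$ and $x$;
- $c_0$ is continuously differentiable in $u$, with a uniformly bounded gradient.

The exact Pareto model $\mathcal L\equiv1$ is regular when $D$ is large enough. Let $\mathcal P_N$ be the set of models in $\mathcal P(\beta,D)$ whose $\theta_{\rm A}$, $\theta_{\rm B}$, $\Sigma$ and $c_0$ are each within $N^{-1/3}$ of those of $P_0$. For $c_0$ we use the supremum norm. A loss $\rho\ge0$ is bowl-shaped if its sublevel sets are convex and symmetric about zero. Infima below run over all estimators, randomized or not.

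**Theorem 2.** *Suppose that (B1), (B3) and (B4) hold and that $P_0$ is regular. Let $R_N$ be square with $R_N^\top R_N=NI(t_N)$, computed at $P_0$. For every bounded, continuous, bowl-shaped $\rho$,*

$$\lim_{N\to\infty}\ \inf_{\check\theta}\ \sup_{P\in\mathcal P_N}E_P\,\rho\big(R_N(\check\theta-\theta_{\rm B})\big)=E\rho(\mathcal Z),\qquad\mathcal Z\sim N(0,{\rm Id}).$$

*The estimator (4) with $t=t_N$ attains this limit. The limit is the same if $\theta_{\rm A}$ and $\Sigma$ are known.*

*Remark 2.* For a vector $e\ne0$, put ${\rm se}_N(e)^2=e^\top I(t_N)^{-1}e/N$. After a rotation, the first row of $R_N$ is $e^\top/{\rm se}_N(e)$. Hence ${\rm se}_N(e)$ is the exact optimal standard error for $e^\top\theta_{\rm B}$. The estimator (4) eliminates the random effects as if they were free parameters. Integrating over their Gaussian law therefore cannot lower the local asymptotic minimax risk for $\theta_{\rm B}$.

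### 3.4 Size of the bound

Under (B4), define for $e\ne0$

$$\sigma_e^2=\max\Big\{d>0:\ e\in\operatorname{range}\sum_{\mathcal K:\,d_{\mathcal K}\ge d}S_{\mathcal K}\Big\}.$$

**Theorem 3.** *Suppose that (B1), (B2) and (B4) hold for a fixed model. As $t\to\infty$,*

$$\log\big(e^\top I(t)^{-1}e\big)=\frac{(\log t)^2}{2\sigma_e^2}+O(\log t\,\log\log t).$$

*Consequently,*

$${\rm se}_N(e)=N^{-1/2}\exp\left\{(1+o(1))\frac{(\log\log N)^2}{4\sigma_e^2}\right\}.\tag{5}$$

*Remark 3.* The choice $t=\log N\,\log\log N$ eventually satisfies the assumptions of Theorem 1 for every $\beta$. By Theorem 3, its standard error also has the form (5). Thus $\beta$ is not needed to attain the leading term of the exponent.

*Remark 4.* Condition (A5) of Momoki and Yoshida (2023) requires $n_0/J\to0$, so their rate $(Jn_0)^{-1/2}$ is always slower than $1/J$. If $J\le N^{1/2-\epsilon}$, then (5) is faster by a power of $N$, for any thresholds that their condition allows.

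The next theorem shows that neither (B4) nor the order $(\log\log N)^2$ for $\log J$ can be dispensed with.

**Theorem 4.** *Suppose that (B1) holds and that $P_0$ is regular. Consider either of the following cases.*

*(a) Condition (B4) fails, $N/J\ge N^\alpha$ for some $\alpha>0$, and $\epsilon_N=N^{-1/2+\eta}$ for a sufficiently small fixed $\eta>0$.*

*(b) $\log J=o((\log\log N)^2)$, and $\epsilon_N=N^{-1/2}\exp\{(\log N)^\eta\}$ for any fixed $\eta\in(0,1)$.*

*Then*

$$\liminf_{N\to\infty}\ \inf_{\check\theta}\ \sup_{P\in\mathcal P_N}P(|\check\theta-\theta_{\rm B}|\ge\epsilon_N)\ge\tfrac12.$$

For the nested error model, the bound can be made explicit. Let $W$ be the Lambert function, defined by $W(s)e^{W(s)}=s$.

**Corollary 1.** *Suppose that (B1) and (B2) hold with $X_{{\rm A}ij}\equiv1$ and $\Sigma=\sigma^2$, and that ${\rm cov}(X_{{\rm B}ij})$ is nonsingular. Then (B4) holds, and $\sigma_e^2=\sigma^2$ for all $e\ne0$.*

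*Suppose further that $c_0\equiv1$ and that $X_{{\rm B}ij}$ takes the values $0$ and $1$ with probabilities $\pi_0$ and $\pi_1$. Then*

$$\frac1{NI(t_N)}\sim\frac{\sqrt{1+W_N}}{N\pi_*}\exp\left(\frac{W_N^2+2W_N}{2\sigma^2}\right),\qquad W_N=W\left(\frac{\sigma^2\log N}{2\beta\gamma_*}\right).$$

*Here $\gamma_*=\exp\{\theta_{\rm A}+\min(0,\theta_{\rm B})\}$, and $\pi_*$ equals $\pi_0$, $\pi_1$ or $\pi_0\pi_1$ according as $\theta_{\rm B}$ is positive, negative or zero. The expected number of responses above $e^{t_N}$ is*

$$NI(t_N)\,(\log N)^{|\theta_{\rm B}|/\sigma^2+o(1)}.$$

For a nonzero coefficient, the total number of exceedances therefore overstates the information by a power of $\log N$.

## 4 Examples

### 4.1 Random intercept and random slope

Let $a=(1,z)^\top$ with $z\in\{-1,0,1\}$. If $b$ has a nonsingular covariance matrix at each value of $z$, a single heavy-tailed value of $z$ is enough. Then

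$$\sigma_e^2=\max_{z\in\{-1,0,1\}}(1,z)\Sigma(1,z)^\top.$$

If instead $b=z^2$, then $S_{\mathcal K}=0$ unless $\mathcal K$ contains all three values. They must be heavy-tailed in the same area, and

$$\sigma_e^2=\min_{z\in[-1,1]}(1,z)\Sigma(1,z)^\top.$$

The same random effects thus give a maximum in one design and a minimum in the other.

### 4.2 Random slope with a common intercept

Let $\log\gamma=\theta_{\rm B}+(\theta_{\rm A}+u)a$ with $\Sigma=\sigma^2$, and take $J$ areas of size $J$. If $a$ takes the values $1$ and $2$, then (5) holds with $\sigma_e^2=\sigma^2$. If $a$ takes the values $-1$ and $2$, the design still has full rank. However, a random effect that makes one tail heavier now makes the other lighter. Condition (B4) fails, and by Theorem 4(a) every estimator loses a power of $N$.

## 5 Discussion

Under (B1)–(B4), we identified the efficiency bound for the common coefficients and gave an estimator that attains it. The model permits nearly parametric accuracy, and Theorem 2 shows that no further improvement is possible at regular points, even by a constant factor.

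The result also shows how much the assumptions of the model imply. Observations whose EVI is at most $t/(\log t)^3$ have $p_t\le De^{-(\log t)^3}$, and their contribution to (2) is asymptotically irrelevant. The efficient estimator therefore relies on the far tail of the random effects, and on a single $\beta$ being valid there. The convergence may be slow, and we make no claim about finite samples.

Several cases are not covered. They include areas of bounded size, unbounded covariates, random slopes on continuous covariates, and families such as the Burr distributions with $\beta=1/\gamma$, where the exponent is not bounded away from zero. When (B4) fails, we proved a polynomial loss but did not determine its exponent.

## Supplementary material: Proof of theorems

We use the following conventions.

- $L=\log\log N$, and $\preceq$ is the positive semidefinite order.
- $C$ is a positive constant that may change from line to line. It depends only on $\beta$, $D$, $\pi$ and objects fixed in the statement at hand.
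- A sequence $\delta_N$ is *negligible* if $\delta_Ne^{CL^2}\to0$ for every $C$. Negative powers of $N$ are negligible. Under (B3), so are negative powers of $M_N$.

By (1), $S(\mu)$ is increasing and positively homogeneous in $\mu$.

### S.1 The information matrix

**Lemma 1.** *Suppose that (B1) holds.*

*(a) For every finite measure $\mu$, there is a matrix $G$ with $\|G\|\le C$ such that $g=Gh$ attains (1) for every $h$.*

*(b) $\|S(\mu)-S(\mu')\|\le C\|\Phi(\mu)-\Phi(\mu')\|$.*

*(c) If $w\le\alpha w'+\tau$ for constants $\alpha,\tau\ge0$, then $S(w)\preceq\alpha S(w')+C\tau\,{\rm Id}$.*

*Proof.* Let $\mu_k$ be the mass of $\{a=a_k\}$. Let $\bar b_k$ be the mean of $b$ on this set, with $\bar b_k=0$ if $\mu_k=0$. Minimizing (1) amounts to minimizing $\sum_k\mu_k(h^\top\bar b_k-g^\top a_k)^2$.

Let $A_{\mathcal K}$ and $B_{\mathcal K}$ have rows $a_k^\top$ and $\bar b_k^\top$, $k\in\mathcal K$. If all $\mu_k>0$, Cramer's rule and the Cauchy–Binet formula express $G$ as a convex combination of the matrices $A_{\mathcal K}^{-1}B_{\mathcal K}$. The combination runs over the $\mathcal K$ for which $A_{\mathcal K}$ is square and nonsingular, with weights proportional to $\det(A_{\mathcal K})^2\prod_{k\in\mathcal K}\mu_k$ (see Ben-Tal and Teboulle 1990). These matrices are uniformly bounded. In general, replace $\mu_k$ by $\mu_k+\epsilon$ and take a limit point as $\epsilon\to0$. This proves (a).

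Inserting the matrix $G$ of $\mu'$ into (1) for $\mu$ gives

$$S(\mu)\preceq\int(b-G^\top a)^{\otimes2}d\mu,$$

with equality when $\mu=\mu'$. This yields (c) and, after exchanging $\mu$ and $\mu'$, also (b). ∎

**Lemma 2.** *Suppose that (B1) holds. The following statements hold uniformly over $\mathcal P(\beta,D)$ for large $t$.*

*(a) If $0\notin H_{\mathcal K}$, then $I(t)\succeq\exp\{-(\log t)^2/(2d_{\mathcal K})-C\log t\}\,S_{\mathcal K}$. Hence (B4) implies $I(t)\succeq e^{-C(\log t)^2}{\rm Id}$.*

*(b) Under (B4), if $t-\sqrt t\le t'\le t$, then $I(t)\preceq I(t')\preceq(1+o(1))I(t)$ as $t\to\infty$.*

*Proof.* Let $a^*\in H_{\mathcal K}$ attain $d_{\mathcal K}$, which is at least $1/C$. By convexity, $a_k^\top\Sigma a^*\ge d_{\mathcal K}$ for $k\in\mathcal K$. The point $u^*=(\log t)\Sigma a^*/d_{\mathcal K}$ therefore satisfies

$$a_k^\top u^*\ge\log t\quad(k\in\mathcal K),\qquad u^{*\top}\Sigma^{-1}u^*=(\log t)^2/d_{\mathcal K}.$$

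On the unit ball around $u^*$, we have $\gamma\ge t/C$ at these covariate values, so $p_t\ge\mathbb 1_{\mathcal K}/C$. The ball has probability at least $\exp\{-(\log t)^2/(2d_{\mathcal K})-C\log t\}$. This proves the first claim of (a), and averaging over $\mathcal K$ proves the second.

Considering $\gamma\ge t^{3/4}$ and $\gamma<t^{3/4}$ separately gives

$$p_t\le p_{t'}\le\exp(t^{-1/4})\,p_t+D\exp(-t^{1/4}/2).$$

Now (b) follows from Lemma 1(c) and part (a). ∎

Under the assumptions of Theorem 1 or Theorem 2, Lemma 2(a) gives

$$\|R_N^{-1}\|\le N^{-1/2}e^{CL^2}.\tag{6}$$

### S.2 The estimator

The assumptions of Theorem 1 hold throughout this section. Let $\mathcal F$ be generated by all $U_j$, $X_{ij}$ and $\mathbb 1\{Z_{ij}>0\}$. In the *ideal model*, these variables keep their joint law, and the positive $Z_{ij}$ are replaced by $\gamma(U_j,X_{ij})\varepsilon_{ij}$. Here the $\varepsilon_{ij}$ are i.i.d. standard exponential and independent of $\mathcal F$. We compare the two models through the Hellinger distance, a standard tool for exceedances (see Falk, Hüsler, and Reiss 2011).

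**Lemma 3.** *The joint law of the variables generating $\mathcal F$ and the positive $Z_{ij}$ is within total variation distance $Ct^{-1/2}$ of the ideal model.*

*Proof.* Fix $(u,x)$ and write $l(z)=\mathcal L(e^z;u,x)$. At $z>0$, the density of $Z_{ij}$ is

$$P(t+z<\log Y_{ij}\le t+z+1)=e^{-(t+z)/\gamma}\{l(t+z)-e^{-1/\gamma}l(t+z+1)\}.$$

Since $1-e^{-1/\gamma}\ge1/(1+\gamma)$, this is proportional to $e^{-z/\gamma}\{1+f(z)\}$, where

$$|f|\le\delta:=2D^2(1+\gamma)e^{-\beta t}.$$

If $\delta\le1/2$, the ratio of the conditional density given $Z_{ij}>0$ to the exponential density is within $4\delta$ of one. The squared Hellinger distance is then at most $16\delta^2$. This bound is trivial when $\delta>1/2$.

Given $\mathcal F$, the positive $Z_{ij}$ are independent. Squared Hellinger distances are subadditive over products, and $P(Z_{ij}>0\mid u,x)\le2De^{-t/\gamma}$. The squared Hellinger distance between the joint laws is therefore at most

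$$CNe^{-2\beta t}E\big[(1+\gamma)^2e^{-t/\gamma}\big]\le Ct^{-1}E\big[(1+\gamma)^3\big]\le C/t.\qquad∎$$

**Lemma 4.** $R_N^{-\top}\hat IR_N^{-1}\to{\rm Id}$ *in probability.*

*Proof.* Let $\mu_j$ be the counting measure of the covariates of the exceedances in area $j$, so that $\hat I=\sum_jS(\mu_j)$. Put $\tilde p(u,x)=P(Z_{ij}>0\mid u,x)$ and $S_j=S(\tilde p(U_j,\cdot))$.

Given $U_j$, the matrix $\Phi(\mu_j)$ is a sum of $n_j$ bounded i.i.d. terms. Lemma 1(b) gives $E\|S(\mu_j)-n_jS_j\|\le C\sqrt{n_j}$. The $S_j$ are bounded and i.i.d., so

$$\hat I=N\,E[S_1]+O_P\Big(\sum_j\sqrt{n_j}+\Big(\sum_jn_j^2\Big)^{1/2}\Big)=N\{E[S_1]+O_P(M_N^{-1/2})\}.$$

Moreover, $p_{t+1}-De^{-\beta t}\le\tilde p\le p_t+De^{-\beta t}$. By Lemma 1(c), $E[S_1]$ lies between $I(t+1)$ and $I(t)$ up to a negligible error. Lemma 2(b) and (6) complete the proof. ∎

**Proposition 1.** *In the ideal model, the following statements hold conditionally on $\mathcal F$.*

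*(a) If $\hat I$ is nonsingular, $\tilde\theta$ has mean $\theta_{\rm B}$ and covariance $\psi'(1)\hat I^{-1}$.*

*(b) $\Psi(\theta_{\rm B})=\sum_{j,k}\Psi_{jk}$ for independent centered vectors $\Psi_{jk}$ with*

$$\Big\|\sum_{j,k}{\rm cov}(\Psi_{jk})-\hat I\Big\|\le CN/M_N,\qquad\sum_{j,k}E|\Psi_{jk}|^4\le CN^2/M_N.$$

*(c) $E\|\nabla\Psi(\theta_{\rm B})+\hat I\|\le CNM_N^{-1/2}$, and the second derivatives of $\Psi$ are bounded by $CN$ everywhere.*

*Proof.* The residuals are bounded by Lemma 1(a). They satisfy the normal equations

$$\sum_km_{jk}\bar r_{jk}a_k^\top=0\qquad\text{for each }j.\tag{7}$$

It follows that $\sum_{i,j}r_{ij}X_{{\rm B}ij}^\top=\hat I$. Hence $\tilde\theta-\theta_{\rm B}=\hat I^{-1}\sum r_{ij}\{\log\varepsilon_{ij}-\psi(1)\}$, which gives (a).

*Step 1: moments within one set.* Fix $\mathcal E_{jk}$ and drop the indices $j$ and $k$. At $\theta=\theta_{\rm B}$, we have $q_i=\varepsilon_i/\Gamma$ with $\Gamma=\sum_i\varepsilon_i$. The vector $(q_i)$ is uniform on the simplex and independent of the gamma variable $\Gamma$. Its covariance is $({\rm Id}-m^{-1}\mathbf 1\mathbf 1^\top)/\{m(m+1)\}$.

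For bounded numbers $f_i$ with mean $\bar f$,

$$\Gamma\sum_i(q_i-1/m)f_i=\sum_i(f_i-\bar f)(\varepsilon_i-1).$$

The right-hand side has fourth moment at most $Cm^2$, and $E\Gamma^4\ge m^4$. By independence,

$$E\Big|m\sum_i(q_i-1/m)f_i\Big|^4\le Cm^2.\tag{8}$$

Also, $\log\Gamma$ has mean $\psi(m)$ and variance $\psi'(m)=1/m+O(m^{-2})$. Its fourth central moment is $\psi'''(m)+3\psi'(m)^2\le C/m^2$.

*Step 2: the estimating function.* We have $\log T_{jk}(\theta_{\rm B})=(\theta_{\rm A}+U_j)^\top a_k+\log\Gamma$. The first term drops out of (3) by (7). We may therefore take

$$\Psi_{jk}=m\sum_i(r_i-\bar r)q_i+m\bar r\{\log\Gamma-\psi(m)\}.$$

By Step 1, this vector is centered and has fourth moment at most $Cm^2$. Its covariance is

$$\frac m{m+1}\sum_i(r_i-\bar r)^{\otimes2}+m^2\psi'(m)\bar r^{\otimes2}=\sum_ir_i^{\otimes2}+O(1).$$

There are at most $KJ\le KN/M_N$ sets, and $\sum m_{jk}^2\le\sum n_j^2\le N^2/M_N$. This proves (b).

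*Step 3: derivatives.* Put $\delta=\sum_iq_i(r_i-\bar r)$. Differentiating (3) and using (7) gives

$$-\nabla\Psi=\sum_{j,k}m\Big\{\sum_iq_i(r_i-\bar r)^{\otimes2}+\bar r^{\otimes2}+\bar r\delta^\top-\delta^{\otimes2}\Big\}.$$

This equals $\hat I$ when every $q_i$ is $1/m$. By (8) and the boundedness of $\delta$, the expected deviation at $\theta_{\rm B}$ is at most $C\sum\sqrt{m_{jk}}\le C\sqrt{JN}\le CNM_N^{-1/2}$. Finally, $|\nabla q_i|\le Cq_i$ for all $\theta$, which bounds the second derivatives by $CN$. ∎

### S.3 Least favorable alternatives

Fix a regular $P_0$ with parameters $\theta_{\rm A}^0,\theta_{\rm B}^0,\Sigma_0$. In this section, $\gamma$, $\mathcal L$, $c_0$, $p_t$ and $I$ refer to $P_0$. Put $\tau=(J/N)^{1/4}$, and let $t'\to\infty$ with $t'\le t_N$. Let $G(v)$ be a continuously differentiable $p_{\rm A}\times p_{\rm B}$ matrix function of $v\in\mathbb R^{p_{\rm A}}$ satisfying

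$$\|G\|\le C,\qquad\|\nabla G\|\le C/\tau.\tag{9}$$

For a pair $(v,x)$, write $\gamma=\gamma(v,x)$ and $l(z)=\mathcal L(e^z;v,x)$. For a small $h\in\mathbb R^{p_{\rm B}}$, define

$$r=b-G(v)^\top a,\qquad\Delta=h^\top r,\qquad\vartheta=1-e^{-\Delta},\qquad s=t'\min(1,\gamma),\qquad\zeta=(\log Y-s)/\gamma.$$

Let $F_0(\cdot\mid v,x)$ be the response law under $P_0$. By regularity, it satisfies

$$P(\zeta>z\mid\zeta>0)=e^{-z}\,l(s+\gamma z)/l(s)\le Ce^{-z}\qquad(z\ge0).\tag{10}$$

Let $\kappa_1$ and $\kappa_2$ be the mean and variance of $\zeta$ given $\zeta>0$, and let $\chi=E[e^{\vartheta\zeta}\mid\zeta>0]$. By (10), $\kappa_1$ and $\kappa_2$ are bounded, and uniformly in $(v,x)$,

$$\log\chi=\vartheta\kappa_1+\vartheta^2\kappa_2/2+O(|\vartheta|^3).\tag{11}$$

Define $F_h(\cdot\mid v,x)$ by

$$\frac{dF_h}{dF_0}=\begin{cases}e^{\vartheta\zeta}/\chi,&\zeta>0,\\1,&\zeta\le0.\end{cases}$$

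By (11), the Kullback–Leibler divergence satisfies

$${\rm KL}(F_0\,\|\,F_h)=P(\zeta>0)(\log\chi-\vartheta\kappa_1)\le C\Delta^2e^{-t'/\max(1,\gamma)}.\tag{12}$$

We use two laws for the latent variables $V_j$ and the data. Under both, the covariates have law $\pi$ and the responses are drawn from $F_h(\cdot\mid V_j,X_{ij})$.

- Under $Q_h$, the $V_j$ are i.i.d. $N(0,\Sigma_0)$.
- Under $P_h$, the $U_j$ are i.i.d. $N(0,\Sigma_0)$ and $V_j=\mathcal T^{-1}(U_j)$, where $\mathcal T(v)=v-G(v)h$.

The law $Q_h$ has a simple likelihood ratio, while $P_h$ belongs to the model. They coincide when $h=0$ or $G\equiv0$.

**Lemma 5.** *Suppose that (B1) and (9) hold, that $|h|\le N^{-2/5}$, and that $t'|h|e^{\beta t'}\to0$. For large $N$, the model $P_h$ is well defined, belongs to $\mathcal P_N$, and has parameters $(\theta_{\rm A}^0,\theta_{\rm B}^0+h,\Sigma_0)$. Moreover,*

$$\|P_h-Q_h\|_{\rm TV}\le C\tau\sqrt N\,|h|.$$

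*Proof. Step 1: the random effects.* Since $\tau\ge N^{-1/4}$, we have $\delta:=|h|/\tau\to0$. By (9), $\mathcal T$ is within $C\delta$ of the identity in the $C^1$ norm, so it is a diffeomorphism. Let $\phi$ be the density of $N(0,\Sigma_0)$. Under $P_h$, the density of $V_j$ is $\phi(\mathcal T(v))\det\nabla\mathcal T(v)$.

The logarithm of its ratio to $\phi(v)$ is at most $C\delta(1+|v|)$ in absolute value. The squared Hellinger distance between the two densities is thus at most

$$C\delta^2\int(1+|v|)^2e^{C\delta(1+|v|)}\phi(v)\,dv\le C\delta^2.$$

The conditional laws of the data given the $V_j$ agree. Hence $\|P_h-Q_h\|_{\rm TV}\le C\sqrt J\,\delta=C\tau\sqrt N|h|$.

*Step 2: the EVI.* Put $\gamma_h=\gamma e^\Delta$ and $\lambda=\vartheta/\gamma=1/\gamma-1/\gamma_h$. With $u=\mathcal T(v)$,

$$\log\gamma_h=(\theta_{\rm A}^0+u)^\top a+(\theta_{\rm B}^0+h)^\top b,$$

as the model requires. Write the probability of $\{\log Y>z\}$ under $F_h$ as $e^{-z/\gamma_h}l_h(z)$. For $z\le s$, this probability is the same as under $F_0$. For $z\ge s$, integration by parts shows that it equals

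$$\chi^{-1}\Big\{e^{\lambda(z-s)}e^{-z/\gamma}l(z)+\lambda\int_z^\infty e^{\lambda(y-s)}e^{-y/\gamma}l(y)\,dy\Big\}.$$

Since $\lambda\gamma_h=e^\Delta-1$, we obtain

$$l_h(z)=\begin{cases}e^{-\lambda z}l(z),&0\le z\le s,\\ \chi^{-1}e^{-\lambda s}\Big\{l(z)+(e^\Delta-1)\displaystyle\int_0^\infty l(z+\gamma_hy)e^{-y}dy\Big\},&z\ge s.\end{cases}$$

Its limit as $z\to\infty$ is $c_h=\chi^{-1}e^{-\lambda s}e^\Delta c_0(v,x)$.

*Step 3: the Hall condition.* We have $|\lambda|s\le Ct'|h|$ and $\chi=1+O(|h|)$. Since $c_0$ is Lipschitz in its first argument,

$$c_h=c_0(v,x)+O(t'|h|)=c_0(u,x)+O(t'|h|).$$

For $z\ge s$, the formula for $l_h$ gives

$$|l_h(z)-c_h|\le(1+Ct'|h|)D_0e^{-\beta z}.$$

For $0\le z\le s$, we use $s\le t'$ to get

$$|l_h(z)-c_h|\le D_0e^{-\beta z}+Ct'|h|\le(D_0+Ct'|h|e^{\beta t'})e^{-\beta z}.$$

Both bounds are eventually at most $De^{-\beta z}$. As $t'|h|=o(N^{-1/3})$ and $D_0<D$, it follows that $P_h\in\mathcal P_N$. ∎

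We now choose $G(v)=\Phi_{\rm AA}^{-1}\Phi_{\rm AB}$, computed from the measure $\{p_{t'}(v,\cdot)+\tau\}\,d\pi$. We call this the *least squares choice*. It is bounded by Lemma 1(a). Regularity and the inequality $ye^{-y}\le1$ give $|\nabla_vp_{t'}|\le C$. Since $\Phi_{\rm AA}\succeq(\tau/C){\rm Id}$ and

$$\partial G=\Phi_{\rm AA}^{-1}\{\partial\Phi_{\rm AB}-(\partial\Phi_{\rm AA})G\},$$

condition (9) holds. For each $v$, (1) and Lemma 1(c) give

$$S(p_{t'})\preceq\int p_{t'}r^{\otimes2}d\pi\preceq S(p_{t'}+\tau)\preceq S(p_{t'})+C\tau\,{\rm Id}.$$

Taking expectations over $v\sim N(0,\Sigma_0)$ yields

$$E[p_{t'}r^{\otimes2}]=I(t')+O(\tau).\tag{13}$$

**Proposition 2.** *Under the assumptions of Theorem 2, take $t'=t_N-\sqrt{t_N}$ and the least squares choice of $G$. There are random vectors $\mathcal S_N\xrightarrow{D}N(0,{\rm Id})$ such that, under $Q_0$, for each fixed $z$ and $h=R_N^{-1}z$,*

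$$\log\frac{dQ_h}{dQ_0}=z^\top\mathcal S_N-\frac{|z|^2}2+o_P(1).$$

*Proof.* Evaluate $r$, $\zeta$, $\kappa_1$ and $\kappa_2$ at $(V_j,X_{ij},Y_{ij})$. None of them depends on $h$. Summing over the observations with $\zeta>0$, put

$$A=\sum r(\zeta-\kappa_1),\qquad B=\sum\kappa_2r^{\otimes2}.$$

Given all $V_j$, $X_{ij}$ and indicators of $\{\zeta>0\}$, the variables $\zeta-\kappa_1$ in these sums are independent and centered. By (10), they have bounded fourth moments. From (11) and $\vartheta=h^\top r+O(|h|^2)$,

$$\log\frac{dQ_h}{dQ_0}=h^\top A-\frac12h^\top Bh+O_P(\sqrt N|h|^2+N|h|^3).$$

The remainder tends to zero by (6).

If $\gamma\ge1$, then $P(\zeta>0)=p_{t'}+O(e^{-\beta t'})$, and the equality in (10) gives $\kappa_2=1+O(e^{-\beta t'})$. If $\gamma<1$, both $P(\zeta>0)$ and $p_{t'}$ are $O(e^{-t'})$. The contributions of the areas to $B$ are independent and bounded by $Cn_j$. Together with (13), these facts give

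$$B/N=I(t')+O(\tau+e^{-\beta t'}+e^{-t'})+O_P(M_N^{-1/2}).$$

All the error terms are negligible, because $\tau\le M_N^{-1/4}$. By Lemma 2(b) and (6), $R_N^{-\top}BR_N^{-1}\to{\rm Id}$ in probability.

This matrix is the conditional covariance of $\mathcal S_N:=R_N^{-\top}A$. The conditional fourth moments of the summands of $\mathcal S_N$ add up to at most $CN\|R_N^{-1}\|^4\to0$. Lyapunov's theorem completes the proof. ∎

### S.4 Proofs of the main results

*Proof of Theorem 1.* By Lemma 3, we may work in the ideal model. Let $A_N$ be either $R_N$ or $\hat I^{1/2}$. In both cases $A_N$ is $\mathcal F$-measurable. By Lemma 4 and (6), $A_N^{-\top}\hat IA_N^{-1}\to{\rm Id}$ in probability, and $\|A_N^{-1}\|\le N^{-1/2}e^{CL^2}$ with probability tending to one.

Since $1/M_N$ is negligible, Proposition 1(b) and Lyapunov's theorem, applied conditionally on $\mathcal F$, give

$$A_N^{-\top}\Psi(\theta_{\rm B})\xrightarrow{D}N(0,{\rm Id}).$$

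By Proposition 1(a), $|\tilde\theta-\theta_{\rm B}|=O_P(N^{-1/2}e^{CL^2})$. Taylor's formula and Proposition 1(c) give

$$\hat I(\hat\theta_{\rm B}-\theta_{\rm B})=\Psi(\theta_{\rm B})+\{\hat I+\nabla\Psi(\theta_{\rm B})\}(\tilde\theta-\theta_{\rm B})+O(N|\tilde\theta-\theta_{\rm B}|^2).$$

After multiplication by $A_N^{-\top}$, the last two terms are $O_P\{(M_N^{-1/2}+N^{-1/2})e^{CL^2}\}=o_P(1)$. The left-hand side becomes $(A_N^{-\top}\hat IA_N^{-1})A_N(\hat\theta_{\rm B}-\theta_{\rm B})$. Both limits follow. ∎

*Proof of Theorem 2.* We begin with the lower bound. Take $t'$ and $G$ as in Proposition 2, and put $h=R_N^{-1}z$ for a fixed $z$. By (6), $|h|\le N^{-2/5}$ for large $N$, and

$$t'|h|e^{\beta t'}\le Ct_Ne^{CL^2}e^{-\beta\sqrt{t_N}}\to0,\qquad\tau\sqrt N|h|\le CM_N^{-1/4}e^{CL^2}\to0.$$

By Lemma 5, $P_h\in\mathcal P_N$ and $\|P_h-Q_h\|_{\rm TV}\to0$.

We apply the Hájek–Le Cam theorem in the following form (see Theorem 3.11.5 of van der Vaart and Wellner 1996). If experiments indexed by $z$ have the expansion in Proposition 2, then for any statistics $T_N$ and any loss $\rho$ as in Theorem 2,

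$$\sup_F\ \liminf_N\ \max_{z\in F}E_z\,\rho(T_N-z)\ge E\rho(\mathcal Z),$$

where $F$ runs over finite sets. Randomization is included by adjoining independent variables to the experiment.

Take $T_N=R_N(\check\theta-\theta_{\rm B}^0)$, so that $T_N-z=R_N(\check\theta-\theta_{\rm B}^0-h)$. As $\rho$ is bounded, $Q_h$ may be replaced by $P_h$. This proves the lower bound for every sequence of estimators. The alternatives leave $\theta_{\rm A}$ and $\Sigma$ unchanged, so the bound also holds when these are known.

For the upper bound, take any sequence $P\in\mathcal P_N$ and let $I_P$ be its information matrix. The derivative of $e^{-t/\gamma}$ with respect to $\log\gamma$ is at most one in absolute value. Hence the functions $p_{t_N}$ of $P$ and $P_0$ differ by $O(N^{-1/3})$ uniformly. The two laws of the random effects differ by $O(N^{-1/3})$ in total variation.

Lemma 1(b) gives $I_P(t_N)=I(t_N)+O(N^{-1/3})$. By (6), $B_N:=R_N^{-\top}NI_P(t_N)R_N^{-1}\to{\rm Id}$. Theorem 1, applied with the matrix $B_N^{1/2}R_N$, shows that $R_N(\hat\theta_{\rm B}-\theta_{\rm B})\xrightarrow{D}N(0,{\rm Id})$ under $P$. Since the sequence was arbitrary, the maximal risk of $\hat\theta_{\rm B}$ tends to $E\rho(\mathcal Z)$. ∎

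*Proof of Theorem 3.* We use the identity

$$e^\top I(t)^{-1}e=\sup_{h\ne0}\frac{(e^\top h)^2}{h^\top I(t)h}.$$

Put $S^*=\sum_{d_{\mathcal K}\ge\sigma_e^2}S_{\mathcal K}$. Since $e$ lies in the range of $S^*$, we have $(e^\top h)^2\le Ch^\top S^*h$. Lemma 2(a) then gives

$$e^\top I(t)^{-1}e\le\exp\{(\log t)^2/(2\sigma_e^2)+C\log t\}.$$

For the reverse inequality, the maximality of $\sigma_e^2$ provides a vector $h$ with $e^\top h=1$ and $S_{\mathcal K}h=0$ whenever $d_{\mathcal K}>\sigma_e^2$. Put

$$y=\log t-3\log\log t,\qquad\mathcal K(u)=\{k:u^\top a_k>y\}.$$

Suppose that $u^\top\Sigma^{-1}u\le y^2/\sigma_e^2$. If $\mathcal K(u)$ is nonempty, every $a\in H_{\mathcal K(u)}$ satisfies

$$y<u^\top a\le(y/\sigma_e)(a^\top\Sigma a)^{1/2},$$

so $d_{\mathcal K(u)}>\sigma_e^2$. With $S_\emptyset=0$, we have $S_{\mathcal K(u)}h=0$ in either case. Moreover,

$$p_t(u,\cdot)\le D\mathbb 1_{\mathcal K(u)}+De^{-(\log t)^3/C}.$$

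By Lemma 1(c), $h^\top S(p_t(u,\cdot))h\le Ce^{-(\log t)^3/C}$ for such $u$. For all other $u$, this quantity is at most $C$. The chi-squared tail bound now yields

$$h^\top I(t)h\le Ce^{-(\log t)^3/C}+Cy^{p_{\rm A}}e^{-y^2/(2\sigma_e^2)}.$$

Since $y^2=(\log t)^2+O(\log t\,\log\log t)$, the first assertion follows. Then (5) follows from $\log t_N=L+O(1)$. ∎

*Proof of Theorem 4.* Take $t'=t_N/2$ and $|h|=2\epsilon_N$, with $\eta<1/10$ in case (a). Then $e^{\beta t'}=N^{1/4}$, and the conditions on $h$ in Lemma 5 hold. No estimate can be at distance less than $\epsilon_N$ from both $\theta_{\rm B}^0$ and $\theta_{\rm B}^0+h$. It therefore suffices to show that $\|P_h-P_0\|_{\rm TV}\to0$.

(a) Choose $h$ in the kernel of the matrix in (B4), and use the least squares choice of $G$. For every $v$, the set $\mathcal K=\{k:v^\top a_k>0\}$ is empty or satisfies $0\notin H_{\mathcal K}$. Hence $S_{\mathcal K}h=0$. At the remaining covariate values, $\gamma(v,x)\le C$. Lemma 1(c) gives $h^\top I(t')h\le C|h|^2e^{-t'/C}$.

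We also have $e^{-t'/\max(1,\gamma)}\le Dp_{t'}+e^{-t'}$. By (12), (13) and Lemma 5,

$${\rm KL}(Q_0\,\|\,Q_h)\le CN^{2\eta}(e^{-t'/C}+\tau+e^{-t'}),\qquad\|P_h-Q_h\|_{\rm TV}\le CN^\eta\tau.$$

Since $\tau\le N^{-\alpha/4}$, both bounds tend to zero when $\eta$ is small enough. Pinsker's inequality finishes this case.

(b) Choose $h$ in any direction and $G\equiv0$, so that $P_h=Q_h$. We have $\max_j|V_j|=O_P(\sqrt{\log(2J)})=o_P(L)$. With probability tending to one, $\gamma(V_j,x)\le(\log N)^{(1-\eta)/2}$ for all $j$ and $x$. On this event, (12) bounds the conditional divergence given the $V_j$ by

$$C\exp\Big\{2(\log N)^\eta-\frac{(\log N)^{(1+\eta)/2}}{4\beta}\Big\}\to0.$$

The $V_j$ have the same law under both models. Pinsker's inequality, applied conditionally, completes the proof. ∎

*Proof of Corollary 1.* Here $K=1$, $S_{\{1\}}={\rm cov}(X_{{\rm B}ij})$ and $d_{\{1\}}=\sigma^2$. This proves the first assertion.

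Let $\Lambda(s)=E\exp(-se^{-U_1})$. Asmussen, Jensen, and Rojas-Nandayapa (2016) proved that, as $s\to\infty$,

$$\Lambda(s)\sim(1+W)^{-1/2}\exp\{-(W^2+2W)/(2\sigma^2)\},\qquad W=W(\sigma^2s).\tag{14}$$

The derivative of $(W^2+2W)/2$ with respect to $\log s$ is $W$, and $W\sim\log s$. For fixed $\alpha>0$, it follows that

$$\Lambda(\alpha s)/\Lambda(s)=s^{-(\log\alpha)/\sigma^2+o(1)}.\tag{15}$$

Put $w_b=\pi_b\exp(-t_Ne^{-\theta_{\rm A}-\theta_{\rm B}b-U_1})$ for $b=0,1$, and let $s=t_N/\gamma_*$. By (1),

$$I(t_N)=E\Big[\frac{w_0w_1}{w_0+w_1}\Big].$$

If $\theta_{\rm B}=0$, this equals $\pi_0\pi_1\Lambda(s)$. If $\theta_{\rm B}>0$, then $E[w_0]=\pi_0\Lambda(s)$, and (15) gives

$$0\le E[w_0]-I(t_N)\le E[w_0^2/w_1]\le C\Lambda\big((2-e^{-\theta_{\rm B}})s\big)=o(\Lambda(s)).$$

The case $\theta_{\rm B}<0$ is symmetric. Thus $I(t_N)\sim\pi_*\Lambda(s)$, and (14) gives the stated formula.

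The expected number of responses above $e^{t_N}$ is asymptotic to $NE[w_0+w_1]$, which is of the order $N\Lambda(e^{-|\theta_{\rm B}|}s)$. The last assertion follows from (15). ∎
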